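\documentclass{llncs}
\usepackage{amsmath,amssymb,paralist,times,url}

\newcommand{\Len}{\mathit{Len}}
\newcommand{\Lay}{\mathit{Lay}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{No Effective Navigational Language Expresses All Tractable Path Queries on RDF Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Context-free path queries extend regular path queries on RDF graphs, keep polynomial data complexity, and translate into Datalog. We ask how far such extensions can go. We prove that a query language must miss some path query that is definable in Datalog and decidable in linear time, provided that the language has an evaluation algorithm and that its queries are preserved under homomorphisms and witnessed by forests. The missing query uses one predicate and its inverse. Hence no grammar formalism with decidable query evaluation captures the two-way path queries of Datalog, or the tractable ones. For polynomial-time path languages, both properties are $\Sigma^0_3$-complete. No complexity assumption is used. The proof rests on a method that defines unexpected path queries in Datalog, such as the existence of a path whose length is not a square. If a program must also compute the cost of a cheapest path, exactly the multiple context-free languages remain. Finally, we give a tractable two-way path query that needs monotone circuits of size $2^{n^{\Omega(1)}}$.
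\end{abstract}

\section{Introduction}\label{sec:intro}

RDF data forms a labeled graph, and much of its information is reached by following edges forwards and backwards. A path query is given by a language $L$ of edge steps. It returns the pairs of nodes joined by a path whose trace lies in $L$. To design a path query language is therefore to choose a class of languages $L$.

The property paths of SPARQL~1.1 and the nested regular expressions of nSPARQL \cite{nsparql} are built on regular languages. They cannot say that two classes lie in the same layer of a hierarchy. Following Hellings \cite{hellings}, Zhang et al.\ \cite{zhang} brought context-free grammars with inverse steps to RDF. They argued that grammars add expressive power at polynomial cost and form a convenient dialect of Datalog. The same arguments support the next extension, to multiple context-free grammars \cite{seki,conrado}. This raises two questions. Which formalism expresses \emph{all} path queries of Datalog? Which one expresses all path queries that can be evaluated efficiently?

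The first question goes back to work on chain queries by Afrati and Cosmadakis \cite{ac} and by Dong \cite{dong}. Dong characterized the chain queries of Datalog by grammars, under an additional condition called addressability. Afrati, Cosmadakis and Yannakakis \cite{acy} proved a pumping lemma which puts some tractable conditions on path length outside Datalog; the usual example is being a square. On graphs that consist of a single path, Datalog can do arithmetic on lengths (see, e.g., \cite{gql}). The difficulty is to be correct on all graphs, since a program cannot tell whether two traversals follow the same path. The second question is a navigational counterpart of the question whether there is a logic for polynomial time \cite{gurevich}. For bisimulation-invariant queries, Otto \cite{otto} gave a positive answer. The complexity of individual path queries was studied by Vyalyi \cite{vyalyi} under the name regular realizability.

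In this paper we show that neither formalism exists. The contributions are as follows.
\begin{compactitem}
\item We show that Datalog defines the path query of every polynomial-time language that is large in one of three combinatorial senses (Theorems~\ref{thm:cube}--\ref{thm:dense}). Such languages need not be semilinear, and their membership problem can be P-complete.
\item We prove that Datalog definability and tractability are $\Sigma^0_3$-complete properties of polynomial-time languages over one predicate and its inverse (Theorem~\ref{thm:sigma}). It follows that every effective language of navigational queries, in the sense of Definition~\ref{def:nav}, misses a linear-time path query of Datalog (Theorem~\ref{thm:main}). For the statement about Datalog, inverse steps are necessary (Proposition~\ref{prop:forward}).
\item We show that Datalog with predicates of arity at most $2d$ computes cheapest $L$-paths exactly when $L$ is multiple context-free of dimension at most $d$ (Theorem~\ref{thm:cost}). The case $d=1$ characterizes the context-free path queries.
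\item We give a tractable two-way path query with short witnesses that Datalog cannot define, even with an order or other built-in relations (Theorem~\ref{thm:mono}).
\end{compactitem}

Several ideas come from earlier work. Dawar and Kreutzer \cite{dk} and Rudolph and Thomazo \cite{rt} obtain homomorphism-closed queries by accepting all defective inputs. Here the defect must itself produce a path with trace in $L$. Monotone circuit lower bounds were applied to Datalog in \cite{acy,rt}. Stolboushkin and Taitslin \cite{st} used computability theory to rule out an effective syntax for finite queries. Theorem~\ref{thm:cost} is close in spirit to Dong's result, and its last step adapts the analysis of string-generating graph grammars by Engelfriet and Heyker \cite{eh}.

\paragraph{Organization of the paper}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:datalog} constructs the Datalog programs, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:cost} treats costs. Section~\ref{sec:mono} separates tractability from Datalog and summarizes the relations. Section~\ref{sec:concl} concludes.

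\section{Preliminaries}\label{sec:pre}

This section recalls path queries, Datalog, and multiple context-free grammars.

\subsection{The syntax and semantics of path queries}

\paragraph{\textbf{RDF graphs}}
An RDF graph $G$ is a finite set of triples $(a,p,b)$. We read a triple as an edge from node $a$ to node $b$ labeled by the predicate $p$. We allow isolated nodes, which can be represented by triples with an unused predicate. A \emph{homomorphism} is a map on nodes that preserves labeled edges. A \emph{forest} is a graph whose underlying undirected multigraph has no cycle.

\paragraph{\textbf{Paths and traces}}
Of the axes in \cite{nsparql,zhang} we use $\mathit{next}{::}p$ and $\mathit{next}^{-1}{::}p$. We write them as $p$ and $p^{-1}$ and call them \emph{steps}. A \emph{path} follows edges in either direction and may repeat nodes and edges. Its \emph{trace} is its sequence of steps. A \emph{path language} $L$ is a set of words over finitely many steps. It defines the \emph{path query}
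\[
\q_L(G)=\{(a,b)\mid \text{some path from $a$ to $b$ in $G$ has its trace in } L\}.
\]
Paths, words and languages without inverse steps are called \emph{forward}.

For a word $w$, let $P_w$ be the graph with nodes $0,\dots,|w|$ and $|w|$ edges in which $0,1,\dots,|w|$ is a path with trace $w$. A path with trace $w$ in $G$ is the same as a homomorphism $P_w\to G$. If $L$ is forward, then $(0,|w|)\in\q_L(P_w)$ if and only if $w\in L$.

Fix a predicate $p$, for instance \emph{subClassOf}. The \emph{height} of a word or path is its number of steps $p$ minus its number of steps $p^{-1}$. For $A\subseteq\NN$ put
\[
\Len(A)=\{p^n\mid n\in A\},\qquad
\Lay(A)=\{w\in\{p,p^{-1}\}^*\mid \text{the height of $w$ is in } A\}.
\]
Their path queries are the \emph{length queries} and the \emph{layer queries}. The latter compare layers of a hierarchy, in the spirit of the two queries tested in \cite{zhang}. We call $A$ \emph{polynomial-time} if $n\in A$ can be decided in time polynomial in $n$.

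\paragraph{\textbf{Query evaluation}}
The evaluation problem of a fixed query $\q$ asks, given $(G,a,b)$, whether $(a,b)\in\q(G)$. The query is \emph{tractable} if this problem is in P. Linear time refers to a unit-cost RAM and consecutively numbered nodes.

\subsection{Datalog and multiple context-free grammars}

Datalog programs \cite{ahv} have no negation and no constants. They have one binary input relation for each of finitely many predicates, and an output predicate $\Ans$. Variables range over the nodes. Datalog queries are tractable and preserved under homomorphisms. So a program returns all answers of $\q_L$ as soon as it derives $\Ans(0,|w|)$ on $P_w$ for every $w\in L$. We call this property \emph{completeness}. A program is \emph{sound} if it returns only answers of $\q_L$.

A \emph{derivation} is a finite tree of rule instances. Its \emph{expansion} keeps the rules and the equalities that they force, and renames all other nodes apart. The expansion is a derivation in the graph formed by its own nodes and edge atoms, and it maps homomorphically onto the original derivation. A node that occurs both inside and outside a subtree of an expansion is an argument of the fact derived by that subtree.

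We use the following classical result.

\begin{proposition}[\cite{papa,degv}]\label{prop:sim}
For every polynomial-time forward language $K$ there is a Boolean Datalog program that accepts $P_w$, with the additional relations $\First=\{0\}$ and $\Last=\{|w|\}$, if and only if $w\in K$. Here $w$ ranges over the words in the alphabet of $K$.
\end{proposition}
The usual statement allows negated input atoms. On $P_w$ these have positive definitions, using the order of the positions and the fact that each position carries exactly one letter.

A \emph{multiple context-free grammar} of dimension at most $d$ \cite{seki} has non-terminals that derive tuples of at most $d$ words. Its rules have the form
\[
X(\alpha_1,\dots,\alpha_e)\leftarrow Y_1(\bar\xi_1),\dots,Y_s(\bar\xi_s).
\]
The variables on the right are distinct, and the $\alpha_i$ are words of terminals and these variables. Each variable occurs exactly once in $\alpha_1\cdots\alpha_e$. The start symbol derives single words. Dimension~$1$ gives the context-free languages. Multiple context-free languages are semilinear, so over one letter they are regular.

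\section{Path queries in Datalog}\label{sec:datalog}

The programs in this section run an arbitrary computation on a part of the graph as if that part were a single path. If it is not, the result of the computation is meaningless. We arrange that in this case the graph has enough different paths for the answer to be positive anyway.

\paragraph{\textbf{Rigid pairs}}
Fix a finite set $\Sigma$ of forward steps. Let $W(a,b)\subseteq\Sigma^*$ be the set of traces over $\Sigma$ of paths from $a$ to $b$. The pair $(a,b)$ is \emph{rigid} if $W(a,b)$ has exactly one element.

\begin{lemma}\label{lem:rigid}
Let $K\subseteq\Sigma^*$ be in {\rm P}, let $j\ge1$, and let $\sigma_1,\dots,\sigma_{j-1}\in\Sigma$. There is a Datalog predicate $T$ of arity $2j$ such that, in every graph, if $W(a_i,b_i)=\{w_i\}$ for $i=1,\dots,j$, then
\[
T(a_1,b_1,\dots,a_j,b_j)\iff w_1\sigma_1w_2\cdots\sigma_{j-1}w_j\in K.
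\]
\end{lemma}

\begin{proof}
Define a graph $H$ whose nodes are the pairs $(z,i)$ such that $z$ lies on a $\Sigma$-path from $a_i$ to $b_i$. Between nodes with the same tag $i$, copy the $\Sigma$-edges of $G$. Add a $\sigma_i$-edge from $(b_i,i)$ to $(a_{i+1},i+1)$ for each $i<j$. Put $\First=\{(a_1,1)\}$ and $\Last=\{(b_j,j)\}$.

The predicate $T$ runs the program of Proposition~\ref{prop:sim} on $H$. To write this in Datalog over $G$, pass $a_1,\dots,b_j$ as extra arguments, record the tags in the predicate names, and guard every variable by two reachability atoms.

Put $w=w_1\sigma_1\cdots w_j$. Under the hypothesis, every node and edge of $H$ lies on a forward path from $\First$ to $\Last$, and all these paths have trace $w$. So all forward paths from $\First$ to a given node have the same length. Sending the node to this length is a homomorphism $H\to P_w$. Any one forward path from $\First$ to $\Last$ gives a homomorphism $P_w\to H$. Both preserve $\First$ and $\Last$, so the program gives the same answer on $H$ and on $P_w$.
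\qed\end{proof}

\paragraph{\textbf{Forward languages}}
A \emph{$k$-cube} is a set of words $\{u_1,v_1\}\{u_2,v_2\}\cdots\{u_k,v_k\}$ with $u_i\ne v_i$ for all $i$. Adding a fixed prefix and suffix to a $k$-cube gives a $k$-cube.

\begin{theorem}\label{thm:cube}
Let $k\ge 1$, and let the forward language $L\subseteq\Sigma^*$ meet every $k$-cube over $\Sigma$. Then $\q_L$ is definable in Datalog if and only if $L$ is in {\rm P}.
\end{theorem}

\begin{proof}
If $\q_L$ is definable, evaluation on $P_w$ decides $L$ in polynomial time. Conversely, let $L$ be in P. A \emph{history} of length $j$, where $1\le j\le k$, is a sequence
\[
h=(x_1,y_1,\sigma_1,x_2,\dots,y_{j-1},\sigma_{j-1},x_j).
\]
It describes a path cut at $j-1$ edges $(y_i,\sigma_i,x_{i+1})$. We use predicates $R(h;z,t)$, where the letters of $h$ belong to the predicate name and its variables are arguments. Let $T(h;t)$ be the atom $T(x_1,y_1,\dots,x_j,t)$ of Lemma~\ref{lem:rigid} for $L$ and the letters of $h$. For all $\sigma\in\Sigma$ the rules are
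\begin{align*}
\Ans(x,t)&\leftarrow R((x);x,t),\\
R(h;t,t)&\leftarrow T(h;t),\\
R(h;z,t)&\leftarrow \sigma(z,z'),\ R(h;z',t),\ R((h,z,\sigma,z');z',t) &&\text{if } j<k,\\
R(h;z,t)&\leftarrow \sigma(z,z'),\ R(h;z',t) &&\text{if } j=k.
\end{align*}

\emph{Completeness.} Let $w\in L$. Consider the histories with $x_1=0$ that cut $P_w$ at increasing edges. By Lemma~\ref{lem:rigid}, $T(h;|w|)$ holds for each of them. By downward induction on $z$, $R(h;z,|w|)$ holds for all of them with $x_j\le z$. This gives $\Ans(0,|w|)$.

\emph{Soundness.} Suppose that $\Ans(a,b)$ is derivable and $W(a,b)\cap L=\emptyset$. Then $W(a,b)$ contains no $k$-cube. For every node $z$ on a $\Sigma$-path from $a$ to $b$, the pair $(z,z)$ is rigid. Indeed, a closed path at $z$ with trace $u\neq\epsilon$ would supply the cube $\{\epsilon,u\}^k$. Note also that $R(h;z,b)$ is derivable only if $W(z,b)\ne\emptyset$.

Call a derivable fact $R(h;z,b)$ \emph{good} if $x_1=a$, the pair $(x_j,z)$ is rigid, and for every $i<j$:
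\begin{compactitem}
\item $(x_i,y_i)$ is rigid and $(y_i,\sigma_i,x_{i+1})$ is an edge;
\item $W(x_i,x_{i+1})$ has at least two elements.
\end{compactitem}
The fact $R((a);a,b)$ is good. Choose a good fact $R(h;z,b)$ with a smallest derivation. If its last rule has the body $T(h;b)$, then $z=b$, and Lemma~\ref{lem:rigid} gives a word of $L$ in $W(a,b)$, a contradiction.

So its last rule uses an edge $\sigma(z,z')$. The pair $(x_j,z')$ is not rigid, since otherwise $R(h;z',b)$ would be good and have a smaller derivation. Hence $W(x_j,z')$ has at least two elements. If $j<k$, the premise $R((h,z,\sigma,z');z',b)$ is good, again contradicting minimality. If $j=k$, then
\[
W(x_1,x_2)\cdots W(x_{k-1},x_k)\,W(x_k,z')\,W(z',b)\subseteq W(a,b)
\]
contains a $k$-cube, which is impossible.
\qed\end{proof}

\begin{example}
Let $K\subseteq\{0,1\}^*$ be in P. Let $L$ consist of all words over $\{0,1,\#\}$ except the words $u\#u$ with $u\in\{0,1\}^*\setminus K$. Suppose that a $2$-cube avoids $L$. One of its factors contains $\#$ in both alternatives. Changing the other factor changes only one side of $u\#u$, which is impossible. So $\q_L$ is definable in Datalog. Since $u\in K$ if and only if $u\#u\in L$, the language $L$ can be P-complete.
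\end{example}

\paragraph{\textbf{Length queries}}
For lengths, cubes can be replaced by arithmetic progressions. We do so by running one computation on several parts of a path in lockstep.

\begin{theorem}\label{thm:ap}
Let $k\ge1$, and let $A\subseteq\NN$ meet every non-constant arithmetic progression of $k+1$ natural numbers. Then $\q_{\Len(A)}$ is definable in Datalog if and only if $A$ is polynomial-time.
\end{theorem}

\begin{proof}
Necessity is as before. Let $G^k$ be the graph on $k$-tuples of nodes that has a $p$-edge whenever there is one in every coordinate. A Datalog program can be run on $G^k$ by replacing each variable by $k$ variables. For $0\le r<k$, let $T_r$ be the predicate of Lemma~\ref{lem:rigid} on $G^k$, with $j=1$ and $K=\{p^\ell\mid k\ell+r\in A\}$. Let $\mathit{Reach}$ be forward reachability in $G^k$. With $\bar x=(x_0,\dots,x_{k-1})$ and $\bar x'=(x_1,\dots,x_k)$, take the rules
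\[
\Ans(x_0,y)\leftarrow \mathit{Reach}(\bar x,\bar x'),\ T_r(\bar x,\bar x'),\ p^r(x_k,y)\qquad(0\le r<k).
\]
On $P_{p^n}$ with $n=k\ell+r\in A$, the choice $x_i=i\ell$ makes $(\bar x,\bar x')$ rigid and satisfies the body. So the program is complete.

Now let a body hold in any graph. If $(\bar x,\bar x')$ is rigid with trace $p^\ell$, then $k\ell+r\in A$, and there is a forward path of this length from $x_0$ to $y$. Otherwise $G^k$ has forward paths of two lengths $\ell<\ell'$ from $\bar x$ to $\bar x'$. Both lengths are then available from $x_{i-1}$ to $x_i$, for every $i$. So there are forward paths from $x_0$ to $y$ of all the lengths
\[
k\ell+r+i(\ell'-\ell),\qquad 0\le i\le k.
\]
One of these lies in $A$.
\qed\end{proof}

\begin{example}\label{ex:square}
By a theorem of Fermat and Euler, no four distinct squares form an arithmetic progression \cite{dickson}. So Datalog defines, on all graphs, the query ``there is a forward path whose length is not a square''. Its language is not multiple context-free.
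\end{example}

\paragraph{\textbf{Layer queries}}
With inverse steps, two paths of different heights form a closed path that can be repeated. This yields an infinite progression.

\begin{lemma}\label{lem:height}
If $a$ and $b$ are joined by a path over $\{p,p^{-1}\}$, then the heights of all such paths form a set $r+g\ZZ$ with $g\ge0$ and $|r|\le|G|$. Such $r$ and $g$ can be computed in linear time. On a forest, $g=0$.
\end{lemma}

\begin{proof}
Take a spanning tree of the component of $a$ in the graph of $p$-edges. Let $\lambda(v)$ be the height of the tree path from $a$ to $v$. Give each edge $(u,p,v)$ the \emph{defect} $\lambda(u)+1-\lambda(v)$. The height of a path from $a$ to $b$ is $\lambda(b)$ plus a signed sum of defects. Conversely, each defect and its negative are heights of closed paths at $a$. So we take $r=\lambda(b)$ and let $g$ be the greatest common divisor of the defects. Euclid's algorithm computes it in $O(|G|)$ steps in total. Tree edges have defect $0$.
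\qed\end{proof}

\begin{definition}
Let $M\ge1$. An \emph{$M$-class} is a set $c+m\ZZ$ with $m\ge1$ and with $c$ and $m$ divisible by $M$. A set $A$ of positive integers is \emph{$M$-dense} if all but finitely many of its elements are divisible by $M$ and it has infinitely many elements in every $M$-class.
\end{definition}

Such sets can be very sparse. For example, $\{n!+n\mid n\ge1\}$ is $1$-dense.

\begin{theorem}\label{thm:dense}
Let $A$ be polynomial-time and $M$-dense.
\begin{compactenum}
\item $\q_{\Lay(A)}$ is definable in Datalog.
\item If $n\in A$ is decidable in time $O(n)$, then $\q_{\Lay(A)}$ is decidable in linear time.
\item $\q_{\Len(A)}$ is tractable.
\end{compactenum}
\end{theorem}

\begin{proof}
Let $F$ be the finite set $A\setminus M\ZZ$.

(1) Consider the grammar $Z\to\epsilon\mid ZZ\mid pZp^{-1}\mid p^{-1}Zp$ and $U\to ZpZ$. The non-terminal $U$ generates the words of height $1$. Read as a Datalog program, the grammar defines a binary relation $U$. For $n\ge1$, there is a path of height $n$ from $a$ to $b$ if and only if there is a forward $U$-path of length $n$. Let $T$ be the predicate of Lemma~\ref{lem:rigid} on the graph of $U$-edges, with $j=1$ and $K=\{U^n\mid n\in A\}$. Take the rules
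\[
\Ans(x,y)\leftarrow U^n(x,y)\quad(n\in F),\qquad\quad
\Ans(x,y)\leftarrow (U^M)^+(x,y),\ T(x,y).
\]
For $w\in\Lay(A)$, the pair $(0,|w|)$ is rigid in the $U$-graph of $P_w$, by Lemma~\ref{lem:height}. So the program is complete.

The rules for $F$ are sound. Suppose that the last rule derives $\Ans(a,b)$. If $(a,b)$ is rigid in the $U$-graph, then $T$ is correct and $(a,b)$ is an answer. Otherwise two different heights occur, so $g>0$ in Lemma~\ref{lem:height}. Some height $n$ is divisible by $M$. Hence every member of the $M$-class $n+Mg\ZZ$ is a height, and this class meets $A$.

(2) Reject if $a$ and $b$ are not joined, and otherwise compute $r$ and $g$. If $g=0$, test $r\in A$. If $g>0$, accept exactly when $r+g\ZZ$ meets $F$ or $M\ZZ$. The latter holds if and only if $\gcd(g,M)$ divides $r$.

(3) Let $G$ have $\nu$ nodes. Call a forward $p$-path \emph{long} if its length is divisible by $M$ and at least $M\nu$. A long path repeats a node at two of the positions $0,M,\dots,\nu M$. Repeating the closed subpath between them produces all large members of an $M$-class as lengths. So a long path from $a$ to $b$ implies a positive answer. Deleting that subpath shows that a shortest long path has length below $2M\nu$. It therefore suffices to compute all lengths up to $\max(F\cup\{2M\nu\})$ of forward $p$-paths from $a$ to $b$. We accept if one of them is in $A$ or belongs to a long path.
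\qed\end{proof}

\section{Expressivity of navigational languages}\label{sec:main}

We first say what counts as a navigational language. The definition is deliberately liberal.

\begin{definition}\label{def:nav}
A binary query is \emph{navigational} if it is preserved under homomorphisms and each answer on a graph $G$ is the image of an answer on a forest under a homomorphism into $G$. An \emph{effective language} is a sequence $\q_0,\q_1,\dots$ of queries together with one algorithm that decides $(a,b)\in\q_i(G)$, given $i$, $G$, $a$ and $b$.
\end{definition}

\begin{remark}
No time bound is imposed on the algorithm. Every path query is navigational, and navigational queries are closed under union, composition, Kleene star and nested tests $\mathit{self}{::}[e]$. A class of grammars gives an effective language whenever it is decidable whether a given grammar generates a word of a given regular language. This covers context-free, multiple context-free and indexed grammars. Queries with cyclic joins, as in cfSPARQL or Datalog, need not be navigational.
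\end{remark}

Recall that a set is $\Sigma^0_2$, or $\Sigma^0_3$, if it is defined by a decidable condition under the quantifier prefix $\exists\forall$, or $\exists\forall\exists$. We use the following standard facts \cite{soare}. There is a uniformly computably enumerable family of sets $W_{e,i}$ such that
\[
S=\{e\mid W_{e,i}\text{ is infinite for some } i\}
\]
is $\Sigma^0_3$-complete. In particular, $S$ is not $\Sigma^0_2$.

\begin{proposition}\label{prop:priority}
From $e$ one can compute an algorithm for a set $A_e$ of positive integers that decides $n\in A_e$ in time $O(n)$, such that:
\begin{compactenum}
\item if $e\in S$, then $A_e$ is $M$-dense for some $M$;
\item if $e\notin S$, then $\q_{\Lay(A_e)}$ and $\q_{\Len(A_e)}$ are undecidable.
\end{compactenum}
\end{proposition}

\begin{proof}
We use a priority construction \cite{soare}. We describe a process that prints numbers in binary, and let $A_e$ be the set of printed numbers.

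To print a member of a class $c+m\ZZ$, the process prints $c+m2^t$. It takes $t$ so large that this number exceeds the total number of steps made by the end of the printing. This is possible because the additional work is polynomial in $t$. So $n\in A_e$ if and only if $n$ is printed within $n$ steps, which gives the time bound.

Let $C_{2M}$ be the directed $p$-cycle on $0,\dots,2M-1$. For both queries in~(2),
\begin{equation}\label{eq:cycle}
(0,M)\text{ is an answer on } C_{2M}\iff A_e\text{ contains an odd multiple of } M.
\end{equation}
Enumerate all algorithms as $\mathcal M_0,\mathcal M_1,\dots$. There are \emph{requirements} $N_0,D_0,N_1,D_1,\dots$, listed by decreasing priority. Requirement $D_i$ tries to make $A_e$ dense, and $N_j$ tries to refute $\mathcal M_j$. Each requirement may hold a \emph{modulus}; initially none does. At stage $s$ the process visits one requirement $R$, and every requirement is visited infinitely often. There are three cases in which something happens.
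\begin{compactitem}
\item $R$ holds no modulus. It receives a modulus $M$ that exceeds all numbers printed so far and is divisible by $2M'$ for every modulus $M'$ assigned so far.
\item $R=D_i$ holds $M$, and the number of elements enumerated into $W_{e,i}$ within $s$ steps exceeds the number of times $D_i$ has printed. It prints a member of the next class on a computable list, fixed for each $M$, on which every $M$-class occurs infinitely often.
\item $R=N_j$ holds $M$, has not printed since receiving $M$, and $\mathcal M_j$ answers ``no'' on $(C_{2M},0,M)$ within $s$ steps. It prints a member of $M+2M\ZZ$.
\end{compactitem}
In each of these cases we say that $R$ \emph{acts}, and all requirements of lower priority lose their moduli.

Suppose that the requirements of higher priority than $R$ act finitely often. At its first visit after their last action, $R$ receives a modulus $M$, which it keeps forever. We claim:
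\begin{quote}
$(*)$ All numbers printed before that stage lie strictly between $0$ and $M$. All numbers printed later by requirements other than $R$ are divisible by $2M$.
\end{quote}
The first part holds by the choice of $M$. For the second, only requirements of lower priority are concerned. They lose their moduli at that stage, all their later moduli are divisible by $2M$, and each requirement prints only multiples of its current modulus. Moreover, $R$ acts only finitely often, unless $R=D_i$ with $W_{e,i}$ infinite. In that case it prints infinitely often.

Let $e\in S$, and let $i$ be least with $W_{e,i}$ infinite. By induction, all requirements before $D_i$ act finitely often. Let $M$ be the final modulus of $D_i$. Then $D_i$ prints infinitely many members of every $M$-class. By $(*)$, all but finitely many elements of $A_e$ are divisible by $M$. So $A_e$ is $M$-dense.

Let $e\notin S$. By induction, every requirement acts finitely often. Let $M$ be the final modulus of $N_j$. By $(*)$, $A_e$ contains an odd multiple of $M$ if and only if $N_j$ prints while holding $M$. This happens if and only if $\mathcal M_j$ answers ``no'' on $(C_{2M},0,M)$. By~\eqref{eq:cycle}, $\mathcal M_j$ decides neither query.
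\qed\end{proof}

\begin{theorem}\label{thm:sigma}
Given a polynomially clocked algorithm for a set $A\subseteq\NN$ in unary, each of the following properties is $\Sigma^0_3$-complete:
\begin{compactenum}
\item $\q_{\Lay(A)}$ is definable in Datalog;
\item $\q_{\Lay(A)}$ is tractable;
\item $\q_{\Len(A)}$ is tractable.
\end{compactenum}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:priority} and Theorem~\ref{thm:dense}, each property holds for $A_e$ if and only if $e\in S$. This proves hardness. Each property says that there is a program, or a clocked algorithm, such that every path with trace in the language has an accepted pair of ends, and every accepted pair has such a path. This has the form $\exists\forall\exists$. The same upper bound holds for arbitrary polynomial-time path languages.
\qed\end{proof}

Thus no criterion for these properties has fewer quantifier alternations than their definitions. A language that captured them would provide such a criterion. This gives the main result.

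\begin{theorem}\label{thm:main}
Let $\q_0,\q_1,\dots$ be an effective language of navigational queries.
\begin{compactenum}
\item Some layer query is definable in Datalog and decidable in linear time, but differs from every $\q_i$.
\item Some length query is tractable, but differs from every $\q_i$.
\end{compactenum}
\end{theorem}

\begin{proof}
Two navigational queries that agree on all forests are equal. Indeed, an answer of one comes from an answer on a forest. This is also an answer of the other query, and homomorphisms preserve it.

Suppose that (1) fails. If $e\in S$, then $\q_{\Lay(A_e)}$ is some $\q_i$, by Proposition~\ref{prop:priority} and Theorem~\ref{thm:dense}. If $e\notin S$, then it is undecidable and hence is no $\q_i$. Therefore
\[
e\in S\iff \exists i\ \ \forall\text{ forests } H:\ \ \q_i(H)=\q_{\Lay(A_e)}(H).
\]
On a forest, each pair has at most one height (Lemma~\ref{lem:height}). So the last equality is decidable from $e$, $i$ and $H$. This makes $S$ a $\Sigma^0_2$ set, a contradiction. For~(2), use $\Len(A_e)$ and the fact that a forest has finitely many forward paths.
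\qed\end{proof}

\begin{corollary}
No computably enumerable set of Datalog programs defines exactly the path queries of Datalog. No computably enumerable set of algorithms decides exactly the tractable path queries.
\end{corollary}

\paragraph{\textbf{The role of inverse steps}}
Part (2) of Theorem~\ref{thm:main} uses no inverse steps. The next proposition shows that part (1) needs them. The language it constructs is artificial, which also shows how little Definition~\ref{def:nav} demands.

\begin{proposition}\label{prop:forward}
There is an effective language whose queries are exactly the Datalog-definable queries $\q_L$ with $L$ forward.
\end{proposition}

\begin{proof}
Call a graph \emph{acyclic} if it has no directed cycle. From a program $\Pi$ we can compute a program $\Pi'$ whose expansions are the acyclic expansions of $\Pi$. To do so, index each derived predicate by two relations on its arguments: equality and non-empty forward reachability within the expansion below it. A rule and the indices in its body determine the index of its head. They also determine whether the rule closes a cycle, in which case we discard it. The output of $\Pi'$ is the union of the indexed copies of $\Ans$.

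Let $L(\Pi)$ be the set of forward words $w$ over the predicates of $\Pi$ for which $\Pi$ derives $\Ans(0,|w|)$ on $P_w$. An expansion that maps to $P_w$ is acyclic, so $\Pi'$ is complete for $L(\Pi)$. Call an acyclic graph over these predicates \emph{bad} if $\Pi$ has an answer on it that $\q_{L(\Pi)}$ lacks. Badness is decidable. Put
\[
L_\Pi=\{w\in L(\Pi)\mid \text{no bad graph has at most $|w|$ nodes}\}.
\]
If there is no bad graph, then $L_\Pi=L(\Pi)$ and $\Pi'$ defines $\q_{L_\Pi}$. Otherwise $L_\Pi$ is finite, so $\q_{L_\Pi}$ is again definable. If $\Pi$ defines $\q_L$ for a forward $L$, then $L_\Pi=L$. Thus the queries $\q_{L_\Pi}$ are the required ones.

To evaluate $\q_{L_\Pi}$ on $(G,a,b)$, reject if $\Pi'$ does. Otherwise search in parallel for a path from $a$ to $b$ with trace in $L_\Pi$ and for a bad graph. One search succeeds. In the first case, accept. In the second, compute the finite set $L_\Pi$ and evaluate directly.
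\qed\end{proof}

\section{Path queries with costs}\label{sec:cost}

The programs of Section~\ref{sec:datalog} establish that a suitable path exists without singling one out. In this section we show that grammars become complete once a program has to account for the cost of its path.

\begin{definition}
A \emph{charged program} is a Datalog program in which some edge atoms in rule bodies are marked as charged. Given costs in $\NN$ on the edges of a graph, the cost of a derivation is the sum over all occurrences of charged atoms. The cost of a path is the sum over its steps. The program \emph{prices} $L$ if, for all graphs, costs and pairs $(a,b)$, the least cost of a derivation of $\Ans(a,b)$ equals the least cost of a path from $a$ to $b$ with trace in $L$. The minimum of the empty set is $\infty$.
\end{definition}

If all edge atoms are charged, this is evaluation over the min-plus semiring. Uncharged atoms allow arbitrary Datalog tests for free.

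\begin{theorem}\label{thm:cost}
Let $d\ge1$. A path language $L$ is priced by a program with predicates of arity at most $2d$ if and only if $L$ is multiple context-free of dimension at most $d$.
\end{theorem}

\begin{proof}
Given a grammar, represent each component of a non-terminal by its two end nodes, and each terminal by a charged atom, reversed for an inverse step. Concatenation identifies end nodes. Derivations of this program correspond to parse trees together with paths carrying their yields, and the costs agree.

Conversely, let $\Pi$ price $L$. Call a derivation of $\Ans(a,b)$, in any graph, \emph{$w$-shaped} if its charged occurrences are the edges, each taken once, of a simple path from $a$ to $b$ with trace $w$.

\emph{Step 1: if a $w$-shaped derivation exists, then $w\in L$.} Give cost $1$ to the edges of its path and cost $|w|+1$ to all other edges. Some path from $a$ to $b$ with trace in $L$ then has cost at most $|w|$. Only the given path is that cheap.

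\emph{Step 2: if $w\in L$, then a $w$-shaped expansion exists.} On $P_w$ with unit costs, a cheapest derivation of $\Ans(0,|w|)$ has exactly $|w|$ charged occurrences. Take its expansion, which derives some $\Ans(a,b)$. In its graph, give cost $0$ to the charged edges and cost $1$ to all others. Since $\Pi$ prices $L$, there is a path of cost $0$ from $a$ to $b$. Hence a simple path of charged edges joins them. It maps to a path from $0$ to $|w|$ in $P_w$, so it has at least $|w|$ edges. It therefore uses every charged occurrence, has length exactly $|w|$, and has trace $w$.

\emph{Step 3: the grammar.} A \emph{profile} $\pi$ of a derived predicate $X$ consists of a partition of its argument positions and a list of pairwise disjoint sequences of distinct blocks. Each sequence has length at least two, so there are at most $d$ sequences. The non-terminal $X_\pi$ has one component for each of them.

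For each rule of $\Pi$, make the following choices in all possible ways. Identify some of its variables. Give every derived atom, including the head, a profile whose partition matches the resulting equalities. Give every charged atom a direction of traversal. Now form a directed multigraph on the variables. Its arcs are the directed charged atoms and the pairs of consecutive entries in the sequences of the body atoms. Keep the choice if:
\begin{compactitem}
\item the arcs form node-disjoint simple directed paths whose ends are head variables;
\item deleting the non-head variables from these paths gives exactly the sequences of the head.
\end{compactitem}
Each of these paths is a concatenation of whole body sequences and charged atoms. Write a grammar variable for each of the former, and the step traversed for each of the latter. This gives a grammar rule.

Suppose that $X_\pi$ derives $(w_1,\dots,w_e)$. Instantiate the corresponding rules of $\Pi$ from the top down, with fresh nodes for the non-head variables. By induction, this gives a derivation of an $X$-fact whose charged occurrences form node-disjoint simple paths. These have traces $w_1,\dots,w_e$ and meet the arguments of the fact exactly as listed in $\pi$.

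Conversely, take a $w$-shaped expansion and direct its path from $a$ to $b$. The charged occurrences in a subtree form node-disjoint maximal subpaths. Each end of such a subpath is $a$, or $b$, or lies on a charged edge outside the subtree. So it is an argument of the fact derived by the subtree. Listing all arguments along these subpaths assigns a profile to that fact. With these profiles, every rule instance satisfies the two conditions above.

Let the start symbol derive the words of $\Ans_\pi$, where $\pi$ has two blocks and the sequence from the first to the second. Let it also derive $\epsilon$ if $\epsilon\in L$. Non-terminals without components can be removed after deciding which of them are productive. By Steps 1 and 2, the grammar generates $L$.
\qed\end{proof}

\section{Relations to monotone circuits}\label{sec:mono}

The proof of Theorem~\ref{thm:main} puts no bound on the length of witnessing paths. In this section we show that formalisms which translate into Datalog also miss an explicit tractable query with short witnesses.

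Use three predicates: $p$, which determines heights as before, a flip $f$, and a marker $m$. A step in a word \emph{occurs at} the height of the prefix before it. Let $L_\oplus$ consist of the words over these predicates and their inverses that begin with $m$ and satisfy at least one of the following conditions:
\begin{compactenum}[(a)]
\item two steps $m^{\pm1}$ occur at different heights;
\item at every height, the number of steps $f^{\pm1}$ is even.
\end{compactenum}

A circuit for a query on $n$ nodes has one input for each possible labeled edge, and decides whether a fixed pair is an answer. We use the following theorem of G\"o\"os, Kamath, Robere and Sokolov \cite{gkrs}. Consider the function with one input bit for each equation $x_i+x_j+x_k=\beta$ over $\mathbb F_2$ in the variables $x_1,\dots,x_t$, which outputs $1$ when the selected equations have no common solution. Its monotone circuits have size $2^{t^{\Omega(1)}}$.

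\begin{theorem}\label{thm:mono}
The query $\q_{L_\oplus}$ is tractable, and every answer has a witnessing path of length $O(|G|^2)$. On $n$ nodes it needs monotone circuits of size $2^{n^{\Omega(1)}}$. Hence it is not definable in Datalog, even with built-in relations that do not depend on the edges.
\end{theorem}

\begin{proof}
Ignore all other predicates. Reject unless $a$ has an outgoing $m$-edge and is connected to $b$. Any path from $a$ can then be prefixed by $mm^{-1}$. Compute $\lambda$ from a spanning tree as in Lemma~\ref{lem:height}, with $f$ and $m$ of height $0$. Each non-tree edge gives a fundamental closed path at $a$ of length $O(|G|)$.

If one of these has non-zero height and trace $u$, then $mm^{-1}u\,mm^{-1}$, followed by a path to $b$, satisfies (a). Otherwise every path from $a$ to a node $v$ has height $\lambda(v)$. If two $m$-edges of the component lie at different heights, a path visiting both satisfies (a). In the remaining case, (a) is impossible.

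Assign to each path from $a$ the vector over $\mathbb F_2$ that counts its steps $f^{\pm1}$ at each height. The vector depends only on how often each edge is used, modulo $2$. So the vectors of paths from $a$ to $b$ are exactly the vector of the tree path plus the span of the vectors of the fundamental closed paths. Gaussian elimination decides whether zero is among them. A witness uses each fundamental closed path at most once. This proves the first claim.

For the lower bound, take a path with trace $mf$ from $a$ to $b$. For each equation $x_i+x_j+x_k=\beta$, reserve fresh inner nodes for a closed path at $b$ with trace
\[
p^ifp^{-i}\;p^jfp^{-j}\;p^kfp^{-k}\;f^\beta .
\]
Its edges are present exactly when the equation is selected. There are $O(t^4)$ nodes. All closed paths have height $0$ and there is only one $m$-edge, so (a) never holds. Write $e_h$ for the unit vector at height $h$. Then $(a,b)$ is an answer if and only if $e_0$ lies in the span of the selected vectors $e_i+e_j+e_k+\beta e_0$. This says that some selected equations add up to $0=1$, that is, the system has no solution. So a monotone circuit for the query gives one of no larger size for the function of \cite{gkrs}.

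Finally, a Datalog program with built-in relations has polynomially many ground rules and needs polynomially many rounds. Unrolling the rounds gives monotone circuits of polynomial size, as in \cite{acy}.
\qed\end{proof}

\subsection{Overview}

Table~\ref{tab:overview} lists four classes of two-way path queries. Each is strictly contained in the next. To see this, note that if $\q_{L'}=\q_L$ and $L$ is forward, then $L'=L$: evaluation on $P_w$ shows first that every $w\in L'$ is forward, and then that the two languages agree. So $\{a^nb^nc^n\mid n\ge0\}$ and Example~\ref{ex:square} give the first two separations. Theorem~\ref{thm:mono} gives the third.

\begin{table}[h]
\centering
\caption{Classes of two-way path queries}\label{tab:overview}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Class} & \textbf{Description} & \textbf{Effective language}\\
\hline
context-free & priced by binary Datalog & yes\\
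multiple context-free & priced by Datalog & yes\\
Datalog-definable & $\Sigma^0_3$-complete property & no\\
tractable & $\Sigma^0_3$-complete property & no\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have shown that the sequence of extensions from regular to context-free to multiple context-free path queries has no final member. Every effective navigational language misses a layer query that Datalog defines and that can be decided in linear time. For cheapest paths computed in Datalog, the sequence does end, at the multiple context-free languages, and the context-free languages are the case of binary predicates.

Two problems remain open. First, Proposition~\ref{prop:forward} enumerates the forward path queries of Datalog but does not describe them. Theorems~\ref{thm:cube} and~\ref{thm:ap} cover only the languages that satisfy their largeness conditions. We do not know, for example, whether the existence of a forward path of composite length is definable. Second, our impossibility proof does not apply to the tractable path queries with witnesses of polynomial length. If a language with polynomial-time evaluation captures these, then by Theorem~\ref{thm:mono} it cannot be translated into Datalog.

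\end{document}
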